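# Minimax Rates for Temporal-Difference Calibration of Rough Simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the smoothness assumptions and query budgets of derivative-free temporal-difference (TD) calibration can be reduced. Suppose the simulator value has Hölder smoothness $a$ in its parameter and the TD mean field has smoothness $p\ge\max(1,a-1)$. With $T$ transitions, $N$ rollouts, and at most $M$ rollouts per transition, where $2\le M\le N\le TM$, the minimax error is of exact order

$$T^{-\frac{p}{2p+2-2\min(a,1)}}+N^{-\frac{p}{2p+2}}+(NM)^{-\frac{(2a-1)_+}{4a}}.$$

The third term is the cost of estimating a signed area swept out by the simulator values. It disappears for reversible target systems, where TD calibration is an optimization problem. For $p=2$, the Kiefer–Wolfowitz exponent $1/3$, previously obtained from three derivatives of the simulator, requires exactly $3/2$ derivatives with bounded replication and exactly $3/4$ with unrestricted replication. Uniformly consistent calibration is impossible if $a\le1/2$ or $M=1$. Correct specification gives the parametric rate when $a>1$, but does not improve the rate in the rollout budget when $a\le1$. The upper bounds are attained by a multilevel algorithm that spends many rollouts on a few transitions.

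## 1 Introduction

A simulator used for policy evaluation must be tuned to the system it represents. Often that system supplies only one-step transitions, and the simulator supplies only noisy returns. Zeng, Wen, Chen, Zhang and Zhou (2026) calibrate in this setting by solving the TD estimating equation with finite differences. Their rate exponents in the rollout budget approach $1/3$ in general and $1/2$ under correct specification. They also find that replicating rollouts at each transition does not improve the exponent $1/3$, which is the exponent of Kiefer–Wolfowitz optimization.

These results use envelopes for three parameter derivatives of the simulator value. Such envelopes can be very large even when the dynamics are smooth. If nearby trajectories separate quickly, the derivatives grow exponentially with the horizon and only a Hölder bound remains (Wang, Herbert and Gao, 2023). The TD mean field is an average over states and may nevertheless be smooth, as in Example 1 below.

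How much smoothness does the simulator itself need? Is the TD equation, which need not come from an objective, ever statistically harder than optimization? Do the conclusions about replication and correct specification persist for rough simulators? We answer these questions with matching upper and lower bounds.

- **First, we find the minimax rate under three budgets, with no logarithmic gap.** Along a line in parameter space, the values at the current and next states trace a planar curve, and the mean field depends on the signed area this curve sweeps out. A loop of radius $\eta$ can move the calibration target by order $\eta^{2-1/a}$ when $a\ge1/2$. Its orientation cannot be detected unless $NM\eta^4\gtrsim1$. The expected area vanishes for reversible systems.

- **Second, we give an algorithm that attains the rate.** It estimates the area at dyadic scales, with heavier replication at finer scales. Replication strictly improves the rate in the rollout budget exactly when $1/2<a<(p+1)/2$. For smoother simulators two queries per transition suffice. One query never suffices.

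- **Third, we locate the limit of the gain from correct specification.** The parametric rate holds for every $a>1$. For Lipschitz simulators, the correctly specified problem is as hard as the misspecified one.

Our work draws on three literatures. The first is derivative-free stochastic approximation (Kiefer and Wolfowitz, 1952; Fabian, 1967). The rate $N^{-p/(2p+2)}$ is classical (Chen, 1988; Polyak and Tsybakov, 1990), and Zhang et al. (2026) obtain the sharp dimension dependence for strongly convex objectives. Our term in $T$ reflects the familiar trade-off for finite differences with common random numbers (L'Ecuyer and Perron, 1994). In these problems the unknown field is a gradient, so no area term arises. To our knowledge, the third term and its dependence on $M$ are new.

The second concerns nonlinear TD learning. Tsitsiklis and Van Roy (1997) use a spiral family to make TD diverge, and Brandfonbrener and Bruna (2020) extend their example. Ollivier (2018) shows that TD is gradient descent for reversible chains, a fact on which our reversible upper bound rests. Our hard instances also rotate, but their mean fields are affine and globally stable, so the obstruction is statistical. Hiding information in states that never repeat is a standard device; see, for example, Duan, Jin and Li (2021).

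The third concerns integration and bilinear functionals. The threshold $1/2$ for integrating Hölder paths is due to Young (1936), and small fast loops with nonvanishing area are a basic example in rough path theory (Lyons, 1998). Our expansion is a higher-order form of the Haar expansion of Gubinelli, Imkeller and Perkowski (2016), in the basis of Alpert (1993). Its bias is a product of two approximation errors, as in quadratic functional estimation (Bickel and Ritov, 1988). The allocation across scales follows multilevel Monte Carlo (Giles, 2008).

Section 2 defines the problem, Section 3 constructs the algorithm, and Section 4 states the minimax results. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Calibration under Three Budgets

The target system is a Markov reward process on a standard Borel space, with kernel $P$, stationary law $\mu$, rewards $|r|\le1$, discount $\gamma\in(0,1)$, and value $V^\pi$. Write $(s,r,s')$ for a stationary transition and $\|\cdot\|_q$ for the $L_q$ norm under its law. The simulator value is $V(s;\theta)$, with $\theta\in\mathbb R^d$. Following Zeng et al. (2026), define

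$$\delta(\theta)=r+\gamma V(s';\theta)-V(s;\theta),\qquad G(\theta)=\mathbb E[\delta(\theta)\nabla_\theta V(s;\theta)].$$

The calibration target is the root $\theta^*$ of the mean field $G$. An instance is *correctly specified* if $V(\cdot;\theta^*)=V^\pi$ almost everywhere. It is *reversible* if $(s,s')$ and $(s',s)$ have the same law.

Let $\Theta=\{\|\theta\|\le2\}$. For $b>0$, a map from $\Theta$ into a Banach space belongs to $\mathcal H^b(\Lambda)$ if its derivatives of orders $0,\dots,\lceil b\rceil-1$ are bounded by $\Lambda$, and the last of them is Hölder with exponent $b-\lceil b\rceil+1$ and constant $\Lambda$. Fix $p\ge1$ and $0<a\le p+1$, and put $\bar a=\min(a,1)$.

**Assumption 1 (Regularity).**

1. The map $\theta\mapsto V(\cdot;\theta)\in L_4(\mu)$ belongs to $\mathcal H^a(\Lambda)$. Each $V(s;\cdot)$ is continuously differentiable, and $\sup_\Theta\|\nabla_\theta V(s;\theta)\|$ is square integrable.
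2. The mean field belongs to $\mathcal H^p(\Lambda)$. It has a root with $\|\theta^*\|\le1$, and $(\theta-\theta^*)^\top G(\theta)\le-\Lambda^{-1}\|\theta-\theta^*\|^2$ on $\Theta$.

The gradient condition in part (1) makes $G$ well defined and carries no uniform bound. Apart from normalization and the order of the moments, Zeng et al. (2026) treat $a=3$ and $p=2$. They derive the smoothness of $G$ from that of $V$, whereas we separate the two.

**Example 1 (Rough values with an affine mean field).** Let $d=1$ and $\gamma\in(1/2,1)$. The state consists of a uniform angle $x$ and an independent uniform sign $\zeta$. The target system adds $2\pi/7$ to $x$, redraws $\zeta$, and pays zero. The simulator pays $\theta\zeta$ once and starts at angle $x+\theta$. For $H$ steps it pays the cosine of its angle and then doubles the angle. Hence

$$V(s;\theta)=\theta\zeta+\sum_{j<H}\gamma^j\cos\{2^j(x+\theta)\},\qquad G(\theta)=-\theta+\frac\gamma2\sum_{j<H}(2\gamma^2)^j\sin\frac{2^{j+1}\pi}{7}.$$

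The derivatives of this Weierstrass sum grow exponentially in $H$, while its Hölder norm of order $a=\log_2(1/\gamma)$ stays bounded. The mean field is affine for every $H$. Its root stays bounded in $H$ exactly when $a>1/2$.

**Assumption 2 (Sampling).** The transitions $(s_t,r_t,s_t')$, $t\le T$, are i.i.d. A query at $(s,\theta)$ returns one rollout $\tilde V(s;\theta)$, drawn independently from a law with mean $V(s;\theta)$ and variance at most one.

A *$(T,N,M)$-procedure* observes all $T$ transitions and makes at most $N$ queries. Each query selects an index $t$, one of the states $s_t,s_t'$, and any parameter in $\mathbb R^d$. These choices may be randomized and may depend on everything observed so far. Each index is selected at most $M$ times. There is no loss in assuming $M\le N\le TM$. Define

$$\mathcal R(T,N,M)=\inf_{\hat\theta}\ \sup\ \bigl(\mathbb E\|\hat\theta-\theta^*\|^2\bigr)^{1/2},$$

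where the infimum is over these procedures and the supremum is over instances satisfying Assumptions 1 and 2. Restricting the supremum to reversible or correctly specified instances defines $\mathcal R_{\rm rev}$ and $\mathcal R_{\rm cs}$.

Throughout, $\Lambda\ge\Lambda_0$ for a sufficiently large constant $\Lambda_0(d,\gamma,a,p)\ge2$. The constants $c,C$ and those implicit in $\asymp$ and $\gtrsim$ depend only on $(d,\gamma,a,p,\Lambda)$.

## 3 Methodology

We first estimate $v^\top G(\theta)$ for a unit vector $v$ and $\|\theta\|\le1$. For a radius $h\in(0,1]$, each transition defines two paths on $[0,1]$:

$$D(u)=\delta(\theta+uhv),\qquad Y(u)=V(s;\theta+uhv).$$

### 3.1 Products of noisy functionals

For a finite signed measure $\lambda$ on $[0,1]$, write $Y[\lambda]=\int Y\,d\lambda$. One query estimates this without bias. Draw $u$ from the normalized measure $|\lambda|$, query $Y(u)$, and multiply the answer by the total mass of $|\lambda|$ and by the sign $d\lambda/d|\lambda|$ at $u$. The same rule estimates $D[\lambda]$ if the answer is replaced by $r+2\gamma\tilde V(s';\cdot)$ or $r-2\tilde V(s;\cdot)$, each with probability $1/2$.

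An *$m$-probe* of $D[\lambda]Y[\lambda']$ takes one fresh transition, averages $m$ such estimates of each factor, and multiplies the two averages. It uses $2m$ queries.

**Lemma 1 (Variance of a probe).** If $\lambda,\lambda'$ have total variation at most $C$, an $m$-probe $X$ satisfies

$$\mathbb EX=\mathbb E\{D[\lambda]Y[\lambda']\},\qquad \mathbb EX^2\le C\bigl(\|D[\lambda]\|_4^2+m^{-1}\bigr)\bigl(\|Y[\lambda']\|_4^2+m^{-1}\bigr).$$

When both factors are small, the variance decreases like $m^{-2}$ at a cost proportional to $m$. This is why replication can change the rate.

### 3.2 A multiscale expansion of the mean field

Let $K$ be the polynomial of degree below $\lceil p\rceil$ such that $\int_0^1Kf=f(0)$ for every polynomial $f$ of degree below $\lceil p\rceil$. Put $U=KD$. Taylor's theorem gives

$$g:=h^{-1}\mathbb E\int_0^1UY'=\int_0^1K(u)\,v^\top G(\theta+uhv)\,du=v^\top G(\theta)+O(h^p).\tag{1}$$

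Set $k=\lceil p\rceil+\lceil a\rceil$. Let $\phi_1,\dots,\phi_k$ be an orthonormal basis of the polynomials of degree below $k$ on $[0,1]$. Complete it by $\psi_1,\dots,\psi_k$ to an orthonormal basis of the functions that are such polynomials on each half of $[0,1]$. For a dyadic interval $I\subseteq[0,1]$, write $f_I(u)=f(\min I+|I|u)$, and define

$$A_i=\Bigl(\int_0^1U\phi_i\Bigr)\Bigl(\int_0^1Y'\phi_i\Bigr),\qquad A_{i,I}=\Bigl(\int_0^1U_I\psi_i\Bigr)\Bigl(\int_0^1(Y_I)'\psi_i\Bigr).$$

Integration by parts on each half of $[0,1]$ writes every one of these products as $D[\lambda]Y[\lambda']$, with total variations at most $C$. They can therefore be probed.

**Lemma 2 (Expansion).** Let $\nu_j=h2^{-j}$. Then $g=g_\circ+\sum_{j\ge0}g_j$, where

$$g_\circ=h^{-1}\sum_{i\le k}\mathbb EA_i,\qquad g_j=h^{-1}\sum_{i\le k}\sum_{|I|=2^{-j}}\mathbb EA_{i,I}.$$

The two factors of $A_i$ have $L_4$ norms at most $C$ and $Ch^{\bar a}$. For $|I|=2^{-j}$, both factors of $A_{i,I}$ have $L_4$ norm at most $C\nu_j^a$. In particular, $|g_j|\le C\nu_j^{2a-1}$.

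For a reversible instance, we also have $g=h^{-1}\int_0^1KF'$, where

$$F(u)=\tfrac12\mathbb E\bigl[\{D(0)+D(u)\}\{Y(u)-Y(0)\}\bigr].\tag{2}$$

Thus the trapezoidal rule for $\int D\,dY$ is exact in expectation under reversibility. In general its error is $\gamma$ times the signed area between the curve $u\mapsto(V(s';\theta+uhv),V(s;\theta+uhv))$ and its chord. The fine levels are needed to recover this area.

### 3.3 Multilevel derivative-free TD

Suppose $a>1/2$ and $M\ge2$. Given an accuracy $\varepsilon\in(0,1]$, set

$$h=\varepsilon^{1/p},\qquad \nu_*=\varepsilon^{1/(2a-1)},\qquad J=\#\{j\ge0:\nu_j>\nu_*\},\qquad \ell_j=\min(j+1,J-j)^2.$$

Choose the replication counts and sample sizes

$$m_\circ=\min\bigl(\lfloor M/2\rfloor,\lceil h^{-2\bar a}\rceil\bigr),\qquad n_\circ=\Bigl\lceil\frac1{m_\circ h^2\varepsilon^2}\Bigr\rceil,$$

$$m_j=\min\bigl(\lfloor M/2\rfloor,\lceil\nu_j^{-2a}\rceil\bigr),\qquad n_j=\Bigl\lceil\frac{\ell_j}{m_j^2\nu_j^2\varepsilon^2}\Bigr\rceil,\qquad 0\le j<J.$$

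Estimate $g_\circ$ by $k/h$ times the average of $n_\circ$ independent $m_\circ$-probes of $A_i$, drawing $i$ uniformly each time. Estimate $g_j$ by $k/\nu_j$ times the average of $n_j$ independent $m_j$-probes of $A_{i,I}$, drawing $(i,I)$ uniformly at level $j$ each time. Add these estimates. Repeating this for the $d$ coordinate directions defines $\hat G_\varepsilon(\theta)$.

The *reversible version* allows any $a>0$ and has no fine levels. Integration by parts gives $\int KF'=\int F\,d\lambda_K$ for a fixed signed measure $\lambda_K$. Sample and weight $u$ according to $\lambda_K$ as in Section 3.1, and take an $m_\circ$-probe of the product in (2). Divide by $h$ and average $n_\circ$ independent copies.

**Proposition 1 (Accuracy and cost).** Define

$$T_\varepsilon=\varepsilon^{-(2p+2-2\bar a)/p},\qquad N_\varepsilon=\varepsilon^{-(2p+2)/p},\qquad W_\varepsilon=\varepsilon^{-4a/(2a-1)}.$$

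For $a>1/2$, we have $\mathbb E\|\hat G_\varepsilon(\theta)-G(\theta)\|^2\le C\varepsilon^2$. The estimator makes at most $M$ queries per transition and uses at most

$$C\bigl(T_\varepsilon+N_\varepsilon/M+W_\varepsilon/M^2\bigr)\ \text{transitions},\qquad C\bigl(N_\varepsilon+W_\varepsilon^{1/2}+W_\varepsilon/M\bigr)\ \text{queries}.$$

On reversible instances, the reversible version satisfies the same bounds for every $a>0$, with the terms in $W_\varepsilon$ deleted.

**Algorithm 1 (Multilevel derivative-free TD).** The input is a final accuracy $\varepsilon_0$.

1. Set $\theta_0=0$, $q_0=(1-\Lambda^{-4})^{1/2}$, and $q=(1+q_0)/2$.
2. For $n=0,1,\dots$, while $q^n\ge\varepsilon_0$, compute $\hat G_{q^n}(\theta_n)$ from fresh transitions. Let $\theta_{n+1}$ be the projection of $\theta_n+\Lambda^{-3}\hat G_{q^n}(\theta_n)$ onto the unit ball.
3. Return the last iterate.

## 4 Theoretical Analysis

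### 4.1 The minimax rate

**Theorem 1 (Three-budget minimax rate).** For all integers with $2\le M\le N\le TM$,

$$\mathcal R(T,N,M)\asymp T^{-\frac p{2p+2-2\bar a}}+N^{-\frac p{2p+2}}+(NM)^{-\frac{(2a-1)_+}{4a}},\tag{3}$$

$$\mathcal R_{\rm rev}(T,N,M)\asymp T^{-\frac p{2p+2-2\bar a}}+N^{-\frac p{2p+2}}.\tag{4}$$

Moreover, $\mathcal R(T,N,1)\asymp1$ for every admissible $a$ and $p$.

All lower bounds use Gaussian query noise, finite ergodic chains, and infinitely differentiable simulators. Each hard instance satisfies the global stability and envelope conditions of Zeng et al. (2026, Assumption 3). There is no conflict with their theorems, because the envelopes of derivatives of order above $a$ may grow with the budget.

**Remark 1 (The hard instance).** For $d=1$, the third term comes from the pair of helices

$$V_\pm(s;\theta)=\theta\zeta+\eta\{\xi^{(1)}\cos\omega\theta\pm\xi^{(2)}\sin\omega\theta\}.$$

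Here $\zeta,\xi^{(1)},\xi^{(2)}$ are signs attached to the state, and the chain tends to rotate $\xi$ by a quarter turn. The mean fields are exactly $G_\pm(\theta)=-\theta\pm\gamma\eta^2\omega/2$, so no additional smoothness of $G$ removes this term. Since $\|V_\pm(\cdot;\theta)-V_\pm(\cdot;\theta^*)\|_2\ge|\theta-\theta^*|$, the term also bounds the error of the calibrated value function from below.

### 4.2 Correct specification

**Theorem 2 (Threshold for the gain from correct specification).** Let $2\le M\le N\le TM$.

1. If $a\le1$, then
$$\mathcal R_{\rm cs}(T,N,M)\gtrsim T^{-1/2}+N^{-\frac p{2p+2}}+(NM)^{-\frac{(2a-1)_+}{4a}}.$$
Hence $\mathcal R_{\rm cs}\asymp\mathcal R$ for all these budgets when $a=1$, and for all $T\ge N$ when $a<1$.
2. If $a>1$, then $\mathcal R_{\rm cs}(T,N,M)\asymp T^{-1/2}+N^{-1/2}$.

The upper bound in part (2) is the fixed-radius argument of Zeng et al. (2026, Theorem 3), applied to a Hölder gradient. Part (1) shows that its conclusion fails at $a=1$ for every algorithm. With bounded replication, the optimal exponent in $N$ drops there from $1/2$ to $1/4$.

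### 4.3 Smoothness and replication under a rollout budget

Comparing the terms of (3) gives the following.

**Corollary 1.** Let $T\ge N$ and $2\le M\asymp N^\beta$, with $\beta\in[0,1]$. Then $\mathcal R\asymp N^{-p/(2p+2)}$ if and only if

$$a\ge\frac{(p+1)(1+\beta)}{2+2\beta(p+1)}.$$

Without replication, exactly half of the usual $p+1$ derivatives are needed. With unrestricted replication, the threshold is $(p+1)/(p+2)$. Table 1 displays the case $p=2$.

**Table 1.** Optimal exponent in $N$ for $p=2$ and $T\ge N$.

| Rollouts per transition | $a\le1/2$ | $a=2/3$ | $a=3/4$ | $a=1$ | $3/2\le a\le3$ |
|---|---|---|---|---|---|
| $M=1$ | 0 | 0 | 0 | 0 | 0 |
| Fixed $M\ge2$ | 0 | 1/8 | 1/6 | 1/4 | 1/3 |
| $M\asymp N^{1/3}$ | 0 | 1/6 | 2/9 | 1/3 | 1/3 |
| $M=N$ | 0 | 1/4 | 1/3 | 1/3 | 1/3 |
| Reversible, any $M\ge2$ | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |

**Remark 2 (Uneven replication).** For Lipschitz simulators, error of order $T^{-1/2}$ is attainable exactly when $N\gtrsim T^{1+1/p}$ and $NM\gtrsim T^2$. The polynomial replication schedules of Zeng et al. (2026) have $M\asymp N/T$. Every procedure with this property needs $N\gtrsim T^{3/2}$, even for correctly specified simulators with affine mean fields. For $p>2$, Algorithm 1 needs only order $T^{1+1/p}$ rollouts when $M\asymp T^{1-1/p}$.

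## 5 Discussion

TD calibration and derivative-free optimization share a rate when the simulator is smooth enough for the area term to be dominated. For rougher simulators, irreversibility has a polynomial statistical cost. Replication reduces that cost when $a>1/2$, while correct specification does not reduce it when $a\le1$.

Several questions remain. Algorithm 1 uses $(a,p,\Lambda)$, and we do not track the dependence on $d$ or $\gamma$. Under correct specification with $a<1$, the sharp dependence on $T$ is not determined. Our results concern estimation from independent transitions, and do not cover trajectory sampling or confidence intervals.

## Appendix A Upper Bounds

### A.1 Proof of Lemma 1

Condition on the transition. The $2m$ single-query estimates are independent and unbiased, which gives the mean of $X$. Each has conditional second moment at most $C$ times one plus an average over $u$ of $V(s;\theta+uhv)^2+V(s';\theta+uhv)^2$. By stationarity, Assumption 1(1), and Minkowski's inequality, these second moments are bounded by a random variable $Q$ with $\|Q\|_2\le C$. Therefore

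$$\mathbb E[X^2\mid s,r,s']\le(D[\lambda]^2+Q/m)(Y[\lambda']^2+Q/m).$$

The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Lemma 2

Consider the $\phi_i$ together with the normalized copies of the $\psi_i$ on dyadic intervals of length greater than $2^{-j}$. By induction, these form an orthonormal basis of the piecewise polynomials of degree below $k$ on the partition of mesh $2^{-j}$. The whole system is therefore an orthonormal basis of $L_2[0,1]$.

For $|I|=2^{-j}$, the coefficients of $U$ and $Y'$ are $2^{-j/2}\int U_I\psi_i$ and $2^{j/2}\int(Y_I)'\psi_i$. Parseval's identity gives

$$\int_0^1UY'=\sum_iA_i+\sum_{i,I}A_{i,I}.$$

The sum of the absolute values is at most $\|U\|_{L_2[0,1]}\|Y'\|_{L_2[0,1]}$, which is integrable by Assumption 1(1). We may thus take expectations term by term.

The first factor of $A_i$ is bounded in $L_4$. Its second factor annihilates constants, and $\|Y(u)-Y(0)\|_4\le\Lambda h^{\bar a}$. This gives the bounds for $A_i$.

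By Taylor's theorem in $L_4$, each of $D_I,Y_I$ is a random polynomial of degree below $\lceil a\rceil$ plus a remainder whose $L_4$ norm is at most $C\nu_j^a$ at every point. For such a polynomial $f$, both $K_If$ and $f'$ have degree below $k$, so they are orthogonal to $\psi_i$. Only the remainders contribute to the factors of $A_{i,I}$. Minkowski's inequality for the representing measures bounds each factor by $C\nu_j^a$. Hence $|g_j|\le Ch^{-1}2^j\nu_j^{2a}=C\nu_j^{2a-1}$.

Finally, put $Z(u)=V(s';\theta+uhv)$. Reversibility gives $\mathbb E[ZY']=\tfrac12\frac d{du}\mathbb E[ZY]$ and $\mathbb E[Z(0)Y(u)]=\mathbb E[Z(u)Y(0)]$. Thus

$$\mathbb E\int_0^uZY'=\tfrac12\mathbb E\bigl[\{Z(0)+Z(u)\}\{Y(u)-Y(0)\}\bigr].$$

The same identity holds pathwise with $Z$ replaced by $r-Y$. Since $D=r-Y+\gamma Z$, we obtain $\mathbb E\int_0^uDY'=F(u)$. ∎

### A.3 Proof of Proposition 1

It suffices to treat one coordinate. By (1) and Lemma 2, the bias is at most $Ch^p+C\sum_{j\ge J}\nu_j^{2a-1}\le C\varepsilon$. Since $h^{2\bar a}\le2/m_\circ$ and $\nu_j^{2a}\le2/m_j$, Lemmas 1 and 2 bound the variance by

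$$\frac C{n_\circ m_\circ h^2}+\sum_{j<J}\frac C{n_jm_j^2\nu_j^2}\le C\varepsilon^2\Bigl(1+\sum_{j<J}\ell_j^{-1}\Bigr)\le C\varepsilon^2.$$

For the costs, use $1/m_\circ\le3/M+h^{2\bar a}$ and $1/m_j\le3/M+\nu_j^{2a}$. The first inequality gives $n_\circ\le C(T_\varepsilon+N_\varepsilon/M)$. Also $m_\circ n_\circ\le m_\circ+N_\varepsilon\le CN_\varepsilon$.

For the fine levels we have

$$\nu_*2^{J-1-j}\le\nu_j\le2^{-j},\qquad J\le C\{1+\log(1/\varepsilon)\},\qquad W_\varepsilon=(\nu_*\varepsilon)^{-2}=\nu_*^{-4a}.$$

Using $\ell_j\le(j+1)^2$ and $a>1/2$ gives $\sum\ell_j\nu_j^{4a-2}\le C$. Using $\ell_j\le(J-j)^2$ gives $\sum\ell_j\nu_j^{-2}\le C\nu_*^{-2}$. Hence

$$\sum_{j<J}n_j\le J+C\varepsilon^{-2}\sum_{j<J}\ell_j(\nu_j^{4a-2}+M^{-2}\nu_j^{-2})\le C(\varepsilon^{-2}+W_\varepsilon/M^2),$$

and $\varepsilon^{-2}\le T_\varepsilon$. Similarly,

$$\sum_{j<J}m_jn_j\le\sum_{j<J}m_j+\varepsilon^{-2}\sum_{j<J}\ell_j\nu_j^{2a-2}+CW_\varepsilon/M.$$

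The first term is at most $C\nu_*^{-2a}=CW_\varepsilon^{1/2}$. If $a<1$, the second is at most $C\varepsilon^{-2}\nu_*^{2a-2}=CW_\varepsilon^{1/2}$. If $a\ge1$, it is at most $J^3\varepsilon^{-2}\le CN_\varepsilon$.

The reversible version is unbiased for $g$. The factors in (2) have $L_4$ norms at most $C$ and $Ch^{\bar a}$, so the variance and cost bounds for $g_\circ$ apply to it unchanged. ∎

### A.4 Upper bounds in Theorems 1 and 2

Returning zero has risk at most one. This covers $M=1$, and also (3) when $a\le1/2$.

Since $p\ge1$, the field $G$ is $\Lambda$-Lipschitz. Stability then gives

$$\|\theta+\Lambda^{-3}G(\theta)-\theta^*\|^2\le(1-2\Lambda^{-4}+\Lambda^{-4})\|\theta-\theta^*\|^2=q_0^2\|\theta-\theta^*\|^2.$$

Let $E_n=(\mathbb E\|\theta_n-\theta^*\|^2)^{1/2}$. Projection does not increase the distance to $\theta^*$. Proposition 1, applied conditionally on $\theta_n$, yields $E_{n+1}\le q_0E_n+Cq^n$. Thus $E_n\le Cq^n$, and Algorithm 1 has risk at most $C\varepsilon_0$.

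Take $\varepsilon_0$ to be $C_1\ge1$ times the right side of (3). If $\varepsilon_0>1$, no data are used. Otherwise the stage costs sum geometrically to a constant times the bounds of Proposition 1 at $\varepsilon_0$. All three exponents in that proposition have magnitude at least two, so

$$T_{\varepsilon_0}\le T/C_1^2,\qquad N_{\varepsilon_0}\le N/C_1^2,\qquad W_{\varepsilon_0}\le NM/C_1^2.$$

Because $M\le N\le TM$, the algorithm uses at most $CT/C_1^2$ transitions and $CN/C_1$ queries. A large constant $C_1$ meets both budgets. The reversible version proves the upper bound in (4) in the same way.

For Theorem 2(2), let $G_\nu$ have coordinates $\nu^{-1}\mathbb E[\delta(\theta)\{V(s;\theta+\nu e_i)-V(s;\theta)\}]$, where $\nu\in(0,1]$. Correct specification gives

$$\mathbb E[\delta(\theta)\mid s]=(\gamma P-I)\{V(\cdot;\theta)-V(\cdot;\theta^*)\}(s),$$

whose $L_2$ norm is at most $2\Lambda\|\theta-\theta^*\|$. Therefore $\|G_\nu(\theta)-G(\theta)\|\le C\nu^{\min(a,2)-1}\|\theta-\theta^*\|$. For a small constant $\nu$, the step with $G_\nu$ contracts toward $\theta^*$ by a fixed factor below $q$. By Lemma 1, averaging $\lceil\varepsilon^{-2}\rceil$ 1-probes per coordinate estimates $G_\nu$ with root-mean-square error at most $C\varepsilon$. The same iteration then has risk at most $C\min(T,N)^{-1/2}$. ∎

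## Appendix B Lower Bounds

### B.1 A family of instances

Let $(\xi,\zeta)$ be uniform on $\{\pm1\}^2\times\{\pm1\}^d$. Let $O$ be the quarter turn with $O^\top(z_1,z_2)=(-z_2,z_1)$. A transition redraws $\zeta$ and sets $\xi'=O^\kappa\xi$, where $\kappa\in\{0,1,2,3\}$ is drawn independently. We use two chains.

- In the *neutral* chain, $\kappa$ is uniform. Successive states are independent, so the chain is reversible. Put $\alpha=0$.
- In the *rotating* chain, $\kappa=1$ with probability $5/8$, and each other value has probability $1/8$. Then $\mathbb EO^\kappa=O/2$. Put $\alpha=\gamma/2$.

The reward is a sign with conditional mean $b\xi^{(1)}$, conditionally independent of the next state. Query noise is standard Gaussian. Write $x$ for the first coordinate of $\theta$. For smooth $z:\mathbb R\to\mathbb R^2$ and $w:\mathbb R\to\mathbb R$, set

$$V(s;\theta)=\langle z(x),\xi\rangle+w(x)\zeta^{(1)}+\sum_{i\ge2}\theta^{(i)}\zeta^{(i)}.$$

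Orthonormality of the signs gives $G^{(i)}=-\theta^{(i)}$ for $i\ge2$, and

$$G^{(1)}=bz_1'-\langle z,z'\rangle-ww'+\alpha(z_1z_2'-z_2z_1').\tag{5}$$

To conceal the signs, append to the state an index that is redrawn uniformly from $\{1,\dots,L\}$ at every step. Name each of the resulting finitely many states by an independent uniform point of $[0,1]$. This defines a prior over instances with a common $\theta^*$.

With probability at least $1-2T^2/L$, the $2T$ sampled indices are distinct. This event is independent of the signs, rewards and noise. On it, the observed names are i.i.d. uniform and independent of those variables. Letting $L\to\infty$, we may assume that the procedure observes only rewards, query answers, and its own randomness. Revealing further variables can only reduce its risk.

We use Le Cam's two-point bound. If two such experiments have total variation distance at most $1/2$, the minimax risk is at least a universal constant times the distance between their targets. We bound total variation by Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$.

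Fix two smooth cutoff functions. The function $\sigma$ is odd and nondecreasing, equals the identity on $[-1/2,1/2]$, is constant on $[1,\infty)$, and satisfies $|\sigma|\le1$. The function $\chi$ takes values in $[0,1]$, vanishes on $[-2,2]$, and equals one outside $[-3,3]$.

We also use the usual scaling fact. If $f$ and all its derivatives are bounded, then $h^{b_1}f(\cdot/h)\in\mathcal H^{b_2}(C)$ for $0<b_2\le b_1$, uniformly in $h\in(0,1]$. The constant $\Lambda_0$ is chosen to exceed all the Hölder bounds obtained below.

### B.2 Information under adaptive replication

A procedure may direct its queries to the transitions about which it has learned most. The next lemma limits the gain from doing so.

**Lemma 3.** Let $\xi_1,\dots,\xi_T$ be vectors of mutually independent uniform signs, independent of the initial information $\mathcal F_0$. For $n\le N$, observe

$$y_n=\langle v_n,\xi_{t_n}\rangle+\epsilon_n,$$

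where the $\epsilon_n$ are fresh standard Gaussians and $\mathcal F_n$ is generated by $\mathcal F_0,y_1,\dots,y_n$. Suppose $(t_n,v_n)$ is $\mathcal F_{n-1}$-measurable and $\|v_n\|_{\ell_1}\le\eta$. Put $\bar\xi_{t,n}=\mathbb E[\xi_t\mid\mathcal F_n]$.

1. We have $\sum_t\mathbb E\|\bar\xi_{t,N}\|^2\le N\eta^2$.
2. Suppose also that $\eta\le1$ and each index is used at most $M$ times. Let $\mathbb P$ be the law of the observations. Let $\mathbb P_0$ have the same initial information and independent standard Gaussian answers. Then $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le(M+1)N\eta^4$.

*Proof.* (1) Given $\mathcal F_{n-1}$, the mutual information between $y_n$ and the signs is at most the expected divergence of $\mathcal N(\langle v_n,\xi_{t_n}\rangle,1)$ from $\mathcal N(0,1)$. This is at most $\eta^2/2$, so the total information is at most $N\eta^2/2$.

The signs are independent, so the total information is at least the sum of the informations about the individual signs. By Pinsker's inequality, each summand is at least half the expected square of that sign's posterior mean.

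(2) Given $\mathcal F_{n-1}$, the answer $y_n$ has a mixture law with components $\mathcal N(S,1)$, where $|S|\le\eta$. Let $\tilde S$ be a conditionally independent copy of $S$. The divergence of this mixture from $\mathcal N(0,1)$ is at most its chi-square divergence, which is

$$\mathbb E[e^{S\tilde S}\mid\mathcal F_{n-1}]-1\le\mathbb E[S\mid\mathcal F_{n-1}]^2+\eta^4\le\eta^2\|\bar\xi_{t_n,n-1}\|^2+\eta^4.\tag{6}$$

Here we used $e^y\le1+y+y^2$ for $|y|\le1$.

Let $\tau_{t,l}=n-1$ if the $l$th use of index $t$ occurs at step $n$, and let $\tau_{t,l}=N$ if there is no such step. This is a stopping time because $t_n$ is $\mathcal F_{n-1}$-measurable. For each $t$, the process $\|\bar\xi_{t,n}\|^2$ is a submartingale. Optional sampling and part (1) give

$$\mathbb E\sum_{n\le N}\|\bar\xi_{t_n,n-1}\|^2\le\sum_t\sum_{l\le M}\mathbb E\|\bar\xi_{t,\tau_{t,l}}\|^2\le M\sum_t\mathbb E\|\bar\xi_{t,N}\|^2\le MN\eta^2.$$

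Summing (6) by the chain rule proves the claim. ∎

### B.3 The area term

Use the rotating chain with $b=0$, so that $V^\pi=0$. Set

$$\eta=\tfrac14(NM)^{-1/4},\qquad \varepsilon=\eta^{(2-1/a)_+}\asymp(NM)^{-(2a-1)_+/(4a)}.$$

Consider any two instances with the same $w$ and with $\|z_\pm\|\le\eta$ everywhere. Reveal $\kappa_t,\zeta_t,\zeta_t'$ for all $t$. These variables and the rewards are independent of the $\xi_t$.

After the common known part is subtracted, each answer has the form in Lemma 3, with $v_n=z_\pm(x)$ or $v_n=(O^{\kappa_{t_n}})^\top z_\pm(x)$. In either case $\|v_n\|_{\ell_1}\le\sqrt2\eta$. Since $N\le TM$, we may pad the procedure to exactly $N$ queries. Lemma 3(2) gives

$$\mathrm{KL}(\mathbb P_\pm\|\mathbb P_0)\le8NM\eta^4=1/32,$$

and hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/4$. It remains to construct such pairs whose targets are of order $\varepsilon$ apart.

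*The general case.* Take $w(x)=x$ and

$$z_\pm(x)=\eta(\cos\omega x,\pm\sin\omega x),\qquad\omega=\eta^{-\min(1/a,2)}.$$

Since $\omega\ge1$ and $\eta\omega^a\le1$, the simulator belongs to $\mathcal H^a(C)$. By (5), $G^{(1)}=-x\pm\alpha\eta^2\omega=-x\pm\alpha\varepsilon$. Assumption 1 holds, and the third term of (3) follows.

*One query per transition.* Use the same pair with $\eta=\omega=1$, so the targets are $\gamma$ apart. When $M=1$, the vector $\xi_{t_n}$ is uniform given the past. Under both hypotheses, the unknown part of the answer is then distributed as $\pm\cos x\pm\sin x+\epsilon_n$, with independent uniform signs. The two experiments coincide, so $\mathcal R(T,N,1)\ge c$.

*Correct specification with $a\le1$.* Return to the values of $\eta$ and $\varepsilon$ set at the start of this subsection, which now satisfy $\eta\le\varepsilon\le1$. Both instances use $w(x)=x\chi(x/\varepsilon)$. This function is $C$-Lipschitz and satisfies $|ww'-x|\le C\varepsilon$. For $x_*=\pm\varepsilon$, define

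$$\rho(x)=\eta\,\sigma\{(x-x_*)/\eta\},\qquad f=\rho\rho'+ww'-(x-x_*).$$

If $|x-x_*|\le\eta/2$, then $w=0$ and $\rho=x-x_*$, so $f=0$. Elsewhere $|\rho|\ge\eta/2$ and $|f|\le C\varepsilon$. Hence there is a smooth $\vartheta$ with $\vartheta'=f/(\alpha\rho^2)$, where the ratio is taken to be zero near $x_*$. Put $z=\rho(\cos\vartheta,\sin\vartheta)$. By (5),

$$G^{(1)}=-\rho\rho'-ww'+\alpha\rho^2\vartheta'=-(x-x_*).$$

We have $\|z\|\le\eta$ and $\|z'\|\le|\rho'|+|\rho\vartheta'|\le C\varepsilon/\eta$. The $a$-Hölder constant of $z$ is therefore at most

$$C\eta^{1-a}(\varepsilon/\eta)^a=C\eta^{1-2a+(2a-1)_+}\le C.$$

Finally, $z(x_*)=0$ and $w(x_*)=0$, so $V(\cdot;\theta^*)=0=V^\pi$. The targets are $2\varepsilon$ apart. This proves the third term in Theorem 2(1).

### B.4 The remaining terms in Theorem 1

Use the neutral chain, so that the bounds apply to both (3) and (4). In the first two constructions below, $w(x)=x$ and $\|z\|$ is constant, and (5) gives

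$$G^{(1)}=-x\pm ch^p\sigma'(x/h),\qquad 0<h\le1.\tag{7}$$

This function belongs to $\mathcal H^p(C)$. Since $p\ge1$, for small $c$ its derivative is at most $-1/2$ and its root is $\pm ch^p$.

*Rollouts.* This is the classical bump construction. Take $h=N^{-1/(2p+2)}$ and

$$b=1,\qquad z_1=\pm ch^{p+1}\sigma(x/h),\qquad z_2=(1-z_1^2)^{1/2}.$$

Then $z\in\mathcal H^{p+1}(C)$, which suffices because $a\le p+1$. Reveal all signs. The transitions have the same law under both hypotheses, and the query means differ by at most $2ch^{p+1}$. The divergence is at most $2c^2Nh^{2p+2}=2c^2$. For small $c$, this gives the lower bound $N^{-p/(2p+2)}$.

*Transitions when $a<1$.* Take $h=T^{-1/(2p+2-2a)}$ and

$$b=\pm ch^{p+1-a}=\pm cT^{-1/2},\qquad z=h^a\bigl(\sigma(x/h),\{4-\sigma(x/h)^2\}^{1/2}\bigr).$$

The simulator belongs to $\mathcal H^a(C)$ and is the same under both hypotheses. With all signs revealed, only the reward laws differ. The divergence is $T|b|\log\{(1+|b|)/(1-|b|)\}\le4c^2$. By (7), this gives the lower bound $T^{-p/(2p+2-2a)}$.

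*Transitions when $a\ge1$.* Take $z=(x,0)$, $w=0$, and $b=\pm cT^{-1/2}$. Then $G^{(1)}=b-x$, and the divergence is again at most $4c^2$. This gives $T^{-1/2}$ and completes the proof of Theorem 1. ∎

### B.5 The remaining terms in Theorem 2

In the neutral chain, $V^\pi=b\xi^{(1)}$. The last pair above is therefore correctly specified, and it is admissible for every $a$. Hence $\mathcal R_{\rm cs}\gtrsim T^{-1/2}$.

The pair with $b=0$, $z=0$, and $w(x)=x\mp cN^{-1/2}$ is also correctly specified. With all signs revealed, its divergence is at most $2c^2$. This gives $\mathcal R_{\rm cs}\gtrsim N^{-1/2}$ and completes part (2).

It remains to obtain $N^{-p/(2p+2)}$ when $a\le1$. Use the neutral chain with $h=N^{-1/(2p+2)}$, $b=\pm ch^p$, and

$$z_1(x)=x\cos\{\tfrac\pi2\chi(x/h)\},\qquad z_2=0,\qquad w(x)=x\sin\{\tfrac\pi2\chi(x/h)\}.$$

These functions are $C$-Lipschitz uniformly in $h$, and $z_1^2+w^2=x^2$. Write $z_1=h\Psi(x/h)$, where $\Psi$ is smooth, is supported in $[-3,3]$, satisfies $|\Psi|\le3$, and equals the identity on $[-2,2]$. Then (5) gives $G^{(1)}=-x+b\Psi'(x/h)$. As in (7), Assumption 1 holds for small $c$, and the root is $x=b$. There $V(\cdot;\theta^*)=b\xi^{(1)}=V^\pi$.

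Reveal every sign except the $\xi_t^{(1)}$, including all signs of the next states. The revealed signs are independent of the pairs $(\xi_t^{(1)},r_t)$. Let $\mathbb P_b$ be the law of the observations, and let $\mathbb P_0$ be the law for the same simulator with $b=0$.

Under $\mathbb P_0$ the rewards are independent of the hidden signs. Lemma 3(1) applies with $\eta=3h$, taking $v_n=0$ for queries at next states. The final posterior means $\bar\xi_t$ of the hidden signs therefore satisfy $\sum_t\mathbb E_0\bar\xi_t^2\le9Nh^2$.

Each answer involves at most one hidden sign, and each query is a function of earlier observations. The posterior under $\mathbb P_0$ is thus a product measure, and

$$\frac{d\mathbb P_b}{d\mathbb P_0}=\mathbb E_0\Bigl[\prod_t(1+br_t\xi_t^{(1)})\Bigm|\mathcal F_N\Bigr]=\prod_t(1+br_t\bar\xi_t).$$

Also $\mathbb E_0[r_t\bar\xi_t]=\mathbb E_0[r_t\xi_t^{(1)}]=0$. Using $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we obtain

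$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le b^2\sum_t\mathbb E_0\bar\xi_t^2\le9c^2Nh^{2p+2}=9c^2.$$

This bound does not depend on $T$. For small $c$, the two experiments are within total variation $1/2$, while their targets are $2ch^p$ apart. This completes the proof of Theorem 2. ∎
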